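\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}

\title{Online $k$-Way Matching with Delays and the Shortcut Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-way Min-cost Perfect Matching with Delays ($k$-MPMD), $m$ requests arrive at $n$ points and must be split online into groups of size $k$. The objective is the cost of the groups plus the total waiting time. Azar, Chiplunkar and Kaplan asked which group costs admit a competitive algorithm. We answer this for all symmetric, finite, nonnegative costs that vanish on $k$ identical points, with no additive term in the competitive ratio.

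The answer is one number, the \emph{shortcut constant} $\gamma\ge1$. For $k=2$, the condition $\gamma=1$ is the triangle inequality. No randomized algorithm has a ratio below $\gamma$, and a deterministic one has ratio $O(\gamma kn^2\log^2k)$. In terms of $m$, we obtain the deterministic ratio $O(k^3\log m)$ if $\gamma=1$, and $O(k^3\gamma\log^2m)\cdot2^{O(\sqrt{\log\gamma\log m})}$ in general. The jump between these two bounds is unavoidable: for one large constant $k$ and every fixed $\gamma>1$, the worst-case deterministic ratio is $2^{\Theta(\sqrt{\log m})}$. We place no limit on running time.
\end{abstract}

\section{Introduction}

The server of a multi-player game has to cut a stream of arriving players into lobbies of exactly $k$. Waiting leads to better lobbies, but players dislike it. For $k=2$, the quality of a lobby is naturally a distance between two players. For larger $k$ it need not resemble a distance. A strong, a weak and an average player may form a balanced team although no two of them are alike.

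Emek, Kutten and Wattenhofer~\cite{EKW} formalized the two-player case. Azar, Chiplunkar and Kaplan~\cite{ACK} gave an $O(\log n)$-competitive algorithm for it, and asked which constraints on the cost of a $k$-set generalize the metric axioms and allow a competitive algorithm. Melnyk, Wang and Wattenhofer~\cite{MWW} showed that several established axiom systems fail. They introduced the $H$-metrics, proved an $O(\log n)$ ratio on them for fixed $k$, and suggested that no fundamentally different choice may be possible. Up to a factor depending on $k$, an $H$-metric is a sum of pairwise distances.

We give a condition on the individual cost function that is both necessary and sufficient. Take a multiset of requests and add $k$ copies each of some points. The copies could be matched among themselves for free, but they may also serve as stepping stones that make the other requests cheaper to match. The \emph{shortcut constant} $\gamma$ is the largest factor that can be saved in this way. For fixed $k$, a class of costs has a competitive ratio bounded by a function of $n$ if and only if $\gamma$ is bounded by a function of $n$. Some costs with $\gamma=1$ are arbitrarily far from every $H$-metric.

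We also study what a violation of the exact inequality costs. For $k=2$ it costs at most a factor $\gamma$, since one can pass to the shortest-path metric. For large groups the behavior is different. When $\gamma=1$, the deterministic ratio is $O(\log m)$ for every fixed $k$. For a suitable constant $k$, any fixed slack $\gamma>1$ raises the worst-case deterministic ratio to $2^{\Theta(\sqrt{\log m})}$.

Section~\ref{sec:problem} fixes the model, including our standing assumptions that costs are symmetric, finite, and zero on $k$ identical points. Section~\ref{sec:shortcut} introduces the shortcut constant. Section~\ref{sec:imp} contains the two lower bounds, and Section~\ref{sec:alg} contains the algorithms and the resulting characterization. The longer proofs are in the appendices.

\section{Related Work}

For $k=2$ on metrics, Ashlagi et al.~\cite{Ash} proved a randomized lower bound of $\Omega(\log n/\log\log n)$, using $\Theta(n)$ requests. Dufay and Wattenhofer~\cite{DW} obtained the deterministic ratio $O(\log^5m)$, and Ahmadian et al.~\cite{Ahm} improved it to $O(\log m)$.

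For $H$-metrics, the randomized algorithm of~\cite{MWW} was followed by deterministic algorithms with ratios $O(k^2m)$~\cite{KN} and $O(k^3\log m)$~\cite{Ahm}. All three reduce the group cost to pairwise distances, which is impossible for the costs considered here. On $H$-metrics themselves, the bounds of~\cite{MWW,Ahm} remain better than our general ones.

The closest classification result is due to Kawase and Nakayoshi~\cite{KaN}. They consider one location, groups of any size, and a cost in $\{0,1\}$ that depends on the size, and they determine when the ratio is finite. Pavone et al.~\cite{PSST} study hypergraph matching with deadlines in place of waiting costs.

Several of our tools have precedents. The proof of Theorem~\ref{thm:gamma} distills the two-pattern inputs of~\cite{MWW}. Deryckere and Umboh~\cite{DU} first allow matches to be undone and then remove this freedom by a potential argument, for pairs in a metric. Our proof for $\gamma=1$ generalizes that step. Algorithm~\ref{alg:timer} uses timers in the spirit of~\cite{ACK}. Paying once for each time scale also underlies~\cite{Ahm}, and our choice of cut times resembles the Move-To-Min rule for page migration~\cite{ABF}. The merging in Algorithm~\ref{alg:stack} is a variant of the logarithmic method~\cite{BS}. The proof of Theorem~\ref{thm:hard} combines a nested path, as in the bad example for greedy matching~\cite{RT}, with the difficulty of finding a duplicate in a stream~\cite{Tar}.

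\section{The $k$-MPMD Problem}\label{sec:problem}

Let $V$ be a set of $n$ points and let $k\ge2$. We write multisets of points additively, as vectors in $\mathbb N^V$, and $|b|$ denotes the size of $b$. A \emph{group} is a multiset of size $k$. A \emph{cost function} $d$ assigns a number $d(g)\in[0,\infty)$ to each group $g$, with $d(kv)=0$ for all $v\in V$. Every generalized metric considered in~\cite{MWW} is a cost function in this sense.

An input consists of $m$ requests, where $k$ divides $m$. Each request has a location in $V$ and is revealed at its arrival time. It is \emph{open} until it is matched. At any moment, an algorithm may irrevocably match $k$ open requests. Its \emph{space cost} is the total $d$-cost of its groups, and its \emph{time cost} is the integral over time of the number of open requests. It pays the sum of the two.

We write $\OPT$ for an optimal offline solution and for its cost. As in~\cite{MWW}, an algorithm is $\rho$-competitive, for $\rho\ge1$, if its expected cost is at most $\rho\cdot\OPT$ on every fixed input. There is no additive term. We do not restrict computation, and $\log$ is the binary logarithm.

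\section{The Shortcut Inequality}\label{sec:shortcut}

If $k$ divides $|b|$, let $D(b)$ be the least total cost of a partition of $b$ into groups.

\begin{definition}
The \emph{shortcut constant} $\gamma(d)$ is the least $\gamma\ge1$ such that
\[
D(b)\le\gamma\cdot D(b+ka)\qquad\text{for all }a,b\in\mathbb N^V\text{ with }k\text{ dividing }|b|.
\]
It is $\infty$ if there is no such $\gamma$.
\end{definition}

The copies can be removed $k$ at a time. Hence $\gamma(d)=1$ is equivalent to the following local axiom.

\begin{description}
\item[Shortcut inequality:] If $s\le k$ groups $g_1,\dots,g_s$ together contain at least $k$ copies of a point $v$, then $D(g_1+\dots+g_s-kv)\le d(g_1)+\dots+d(g_s)$.
\end{description}

For $k=2$ this reads $d(u,w)\le d(u,v)+d(v,w)$.

It is convenient to compute modulo $k$. For $z\in\Z^V$ with coordinate sum divisible by $k$, put
\[
N(z)=\min\{D(c): c\in\mathbb N^V,\ c\equiv z \pmod k\}.
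\]
The minimum exists because no group needs to be used $k$ times. The function $N$ is subadditive, $N(g)\le d(g)$, and $N(-z)\le(k-1)N(z)$. We call a multiset \emph{reduced} if all its multiplicities are below $k$.

\begin{observation}\label{obs:N}
For finite $\gamma\ge1$, we have $\gamma(d)\le\gamma$ if and only if $D(b)\le\gamma N(b)$ for all $b$. It suffices to check reduced $b$.
\end{observation}
\begin{proof}
Let $b^\circ$ be the reduced multiset congruent to $b$. Then $D(b)\le D(b^\circ)$, since constant groups are free. The multisets congruent to $b$ are exactly those of the form $b^\circ+ka$.
\end{proof}

\begin{example}[$2$-metrics]
For distinct points of a $2$-metric, $d(u,v,w)>0$, while $d(u,u,v)=d(u,u,w)=0$. Taking $b=u+v+w$ and $a=u$ gives $\gamma=\infty$.
\end{example}

\begin{example}[$H$-metrics]
By~\cite[Theorem 6 and its proof]{MWW}, an $H$-metric lies between $k^{-3}$ and $1$ times the sum of pairwise distances in some metric. Take a partition of $b+ka$ of cost $W$ and join all points that share a group. The resulting graph has length at most $k^3W$, and the number of elements of $b$ in each component is divisible by $k$. Walk around a spanning tree of each component and group consecutive elements of $b$. This shows $\gamma\le k^5$.
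\end{example}

\begin{example}[Balanced teams]
Let $V=\Z_k$ with $k\ge3$, and let $\eta>0$. A group pays $1$ if its elements do not sum to zero in $\Z_k$, and it pays a further $\eta$ if it is not constant. Any $2k-1$ elements of $\Z_k$ include $k$ with sum zero~\cite{EGZ}. So a reduced $b$ can be partitioned at cost $\eta|b|/k$, plus $1$ if its sum is nonzero. No partition of $b+ka$ is cheaper: it has the same sum, and its non-constant groups together contain $b$. Hence $\gamma=1$.

Here $d(1,-1,0,\dots,0)=\eta$ and $d(1,0,\dots,0)=1+\eta$. In an $H$-metric, the separation axiom forces the first value to be at least the second. As $\eta\to0$, this cost is not within any bounded factor of an $H$-metric.
\end{example}

\section{Impossibility Results}\label{sec:imp}

\subsection{A Lower Bound for Every Cost Function}

\begin{theorem}\label{thm:gamma}
If a randomized algorithm is $\rho$-competitive for $d$, then $\rho\ge\gamma(d)$. This holds even if only inputs with at most $k^2(1+n\ln k)$ requests are considered.
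\end{theorem}
\begin{proof}
Let $b$ be reduced, and let $b+ka$ be a smallest multiset with $D(b+ka)=N(b)$. First present only $ka$, at time $0$. Since $\OPT=0$, the algorithm almost surely matches everything at time $0$. Now present $ka$ at time $0$ and $b$ at time $\eta>0$. The algorithm pays at least $D(b)$, while $\OPT\le N(b)+\eta k|a|$. Letting $\eta\to0$ gives $D(b)\le\rho N(b)$, and Observation~\ref{obs:N} applies.

It remains to bound the size of these inputs. By minimality, no nonempty subfamily of an optimal partition of $b+ka$ sums to zero in $\Z_k^V$. In a finite abelian group $G$ of exponent $k$, a sequence with no nonempty zero-sum subsequence has length less than $k(1+\ln(|G|/k))$~\cite[Theorem 1.1]{AGP}. So the partition has at most $k(1+n\ln k)$ groups.
\end{proof}

\subsection{A Lower Bound for Slightly Violated Inequalities}

\begin{theorem}\label{thm:hard}
Let $k=15!$ and $\varepsilon>0$. For every sufficiently large $m$, there is a cost function $d$ on at most $m$ points with $\gamma(d)\le1+8\varepsilon$ on which every deterministic algorithm has competitive ratio
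\[
\Omega_\varepsilon\Big(2^{\sqrt{\log(1+\varepsilon)\log m}}\Big)
\]
on inputs with at most $m$ requests.
\end{theorem}

The value of $k$ only serves to make the following packing step easy.

\begin{observation}\label{obs:pack}
A family of multisets, each of size at most $14$ and of total size at least $2k$, has a subfamily of total size exactly $k$. Hence any family of such multisets whose total size is divisible by $k$ can be packed into groups.
\end{observation}
\begin{proof}
While the total is at least $14\cdot14!$, the members of some single size have total at least $14!$. That size divides $14!$, so we can extract exactly $14!$. Do this $15$ times.
\end{proof}

In the construction, the offline solution moves a token along a path. Crossing an edge costs a toll, unless a \emph{key} for the edge is used. Each key has one of $M$ colors, and two equally colored keys from the same part of the path can be turned into two tokens. Such duplicates are always available when many keys are used, and this keeps $\gamma$ close to $1$. An adversary, however, can ensure that an algorithm with few open requests never holds a duplicate.

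\paragraph{The path.} Fix $J\ge2$ and put
\[
M=\lceil(1+\varepsilon)^J\rceil,\qquad B=1+kM\lceil1+1/\varepsilon\rceil .
\]
The path has vertices $0,\dots,B^J-1$, and edge $e\in\{1,\dots,B^J-1\}$ joins $e-1$ and $e$. The \emph{level} of $e$ is the largest $j$ such that $B^j$ divides $e$. For $0\le j<J$, a \emph{$j$-block} consists of the edges strictly between two consecutive multiples of $B^{j+1}$. It has $B-1$ edges of level $j$, called its \emph{own} edges. If $j\ge1$, they separate $B$ blocks of level $j-1$. Let $K(e)$ be the block that owns $e$. In each block $K$, fix a vertex $v_K$ that lies between two edges of $K$.

An edge $e$ of level $j$ has \emph{toll} $\ell(e)=\ell_j$, and $L_j$ denotes the total toll of a $j$-block. We set $\ell_0=1$ and $\ell_j=\varepsilon L_{j-1}$. Then $L_0=B-1$ and $L_j=(B+(B-1)\varepsilon)L_{j-1}$, so
\begin{equation}\label{eq:L}
L_j\ge(B-1)^{j+1}(1+\varepsilon)^j .
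\end{equation}

\paragraph{The points.} Below, $v$ ranges over the inner vertices, $e$ and $K$ range over the edges and blocks of level at least $1$, and $i$ ranges over the colors $1,\dots,M$. Let $A$ be the abelian group with generators $[v]$, $\alpha_{v,i}$, $\delta_{e,i}$, $\kappa_{K,i}$ and relations
\[
2[v]=0,\qquad2\alpha_{v,i}=0,\qquad4\delta_{e,i}=0,\qquad2\kappa_{K,i}=[v_K].
\]
An element of $A$ has well-defined $\alpha$- and $\kappa$-coordinates modulo $2$ and $\delta$-coordinates modulo $4$. The elements $[v]$ are independent over $\Z_2$. For the two ends of the path we set $[0]=[B^J-1]=0$, and for an edge $f$ of any level we put $\partial f=[f-1]+[f]$.

The set $V$ consists of the points $u_{v,i}$, $u'_{v,i}$, $z_{e,i}$ and $z'_{e,i}$. They have the \emph{charges}
\begin{align*}
\chi(u_{v,i})&=\alpha_{v,i}, &\chi(z_{e,i})&=\kappa_{K(e),i}+\delta_{e,i}+\partial e,\\
\chi(u'_{v,i})&=\alpha_{v,i}+[v], &\chi(z'_{e,i})&=-\kappa_{K(e),i}-\delta_{e,i}.
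\end{align*}
The charge of a multiset is the sum of the charges of its elements. The pair $u_{v,i}+u'_{v,i}$ has charge $[v]$ and is a \emph{token} at $v$. The pair $z_{e,i}+z'_{e,i}$ has charge $\partial e$ and is a \emph{key} for $e$ of color $i$.

\paragraph{The cost.} We put prices on three kinds of elements of $A$:
\begin{enumerate}
\item $\partial e$ has price $\ell(e)$, for an edge $e$ of any level;
\item a nonzero multiple of $\delta_{e,i}$ has price $w_j=(1+\varepsilon)L_{j-1}$, where $j$ is the level of $e$;
\item $-\chi(p)$ has price $\ell_{J-1}$, for every point $p\in V$.
\end{enumerate}
For a multiset $b$, let $\|b\|$ be the least total price of a list of such elements with sum $\chi(b)$. Define $d(g)=\|g\|$. Since $4A=0$, all these values are finite and constant groups are free. The function $\|\cdot\|$ is subadditive. The next lemma is proved in Appendix~\ref{app:imp}.

\begin{lemma}\label{lem:smallgamma}
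The cost function $d$ satisfies $\gamma(d)\le1+8\varepsilon$.
\end{lemma}

\paragraph{The input.} Fix a deterministic algorithm. Before each release, the adversary waits until the algorithm has fewer than $M$ open requests. It then makes its choice and waits a further time $\eta>0$, so small that these extra waits add up to at most $1$. For $e=1,\dots,B^J-1$ it does the following.
\begin{enumerate}
\item If edge $e$ has level at least $1$, choose a color $i$ such that no open request belongs to a key of color $i$. Release $z_{e,i}$ and $z'_{e,i}$.
\item If vertex $e$ is inner, release $k$ copies of each of $u_{e,1},\dots,u_{e,M}$.
\item If vertex $e$ is inner, choose $i$ such that no request at $u_{e,i}$ is open. Release $k$ copies of $u'_{e,i}$.
\end{enumerate}
If the total time during which the algorithm has at least $M$ open requests reaches $B^J$, the adversary \emph{aborts}. It then makes all remaining releases at once, with arbitrary colors.

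There are $B^{J-1}-1$ keys and $B\equiv1\pmod k$, so the number of requests is divisible by $k$. Both this number and $|V|$ are at most $B^{J+1}$.

\begin{lemma}\label{lem:opt}
On this input, $\OPT\le9kB^J$.
\end{lemma}
\begin{proof}
The offline solution matches the copies of each unchosen $u_{v,i}$ on arrival. From the copies of the chosen $u_{v,i}$ and $u'_{v,i}$ it forms two tokens, and it splits the rest into pairs of equal points. These pairs have charge $0$. For each edge, it combines one token at each inner endpoint with the key of the edge, if there is one. This piece has charge $0$ if there is a key, and norm at most $1$ otherwise.

Completed pieces and pairs enter a pool. Groups are formed by Observation~\ref{obs:pack} whenever the pool holds at least $2k$ requests, and after the last release. The space cost is at most $B^J$. At most $3k+4\le4k$ requests wait at any time, and the input lasts for at most $B^J+1$ time units.
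\end{proof}

\begin{lemma}\label{lem:alg}
On this input, the algorithm pays $\Omega_\varepsilon\big((1+\varepsilon)^JB^J\big)$.
\end{lemma}
\begin{proof}
If the adversary aborts, the time cost is at least $MB^J$. Assume that it does not. Then requests at $u_{v,i}$ and $u'_{v,i}$ are never open together, and neither are requests from two keys of the same color.

Let $g$ be a group of the algorithm that contains a request from a key of level $J-1$. Suppose $d(g)<\ell_{J-1}$. A cheapest list for $g$ has no element of the third kind, so all $\alpha$- and $\kappa$-coordinates of $\chi(g)$ vanish. Therefore each point $u_{v,i}$ or $u'_{v,i}$ occurs an even number of times in $g$, and $g$ contains both requests of a key or neither. Thus $\chi(g)=\sum_{e\in S}\partial e$, where $|S|\le k/2$ and $S$ contains an edge of level $J-1$.

The only edge sets with this sum are $S$ and its complement. There are $B-1>k/2$ edges of level $J-1$, so both sets contain one. Hence $d(g)\ge\ell_{J-1}$, a contradiction.

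The algorithm thus forms at least $2(B-1)/k$ groups of cost at least $\ell_{J-1}=\varepsilon L_{J-2}$. By~\eqref{eq:L}, it pays at least $(2\varepsilon/k)(B-1)^J(1+\varepsilon)^{J-2}$. Finally, $B\ge kM/\varepsilon\ge2J$ implies $(B-1)^J\ge B^J/2$.
\end{proof}

Theorem~\ref{thm:hard} follows from the three lemmas. Indeed, $\log B=J\log(1+\varepsilon)+O_\varepsilon(1)$, so the largest $J$ with $B^{J+1}\le m$ equals $\sqrt{\log m/\log(1+\varepsilon)}-O_\varepsilon(1)$.

\section{Algorithms for Arbitrary Cost Functions}\label{sec:alg}

We now show that a finite shortcut constant is also sufficient. This section states the results and describes the algorithms. They are analyzed in Appendix~\ref{app:comp}.

\begin{theorem}\label{thm:n}
If $\gamma(d)$ is finite, there is a deterministic $O(\gamma(d)\,kn^2\log^2k)$-competitive algorithm.
\end{theorem}

\begin{theorem}\label{thm:m}
Let $\gamma\ge1$ be given, and suppose that the restriction of $d$ to the requested points has shortcut constant at most $\gamma$.
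\begin{enumerate}
\item[(a)] If $\gamma=1$, there is a deterministic $O(k^3\log m)$-competitive algorithm. It need not know $m$.
\item[(b)] If $\gamma>1$ and an upper bound $m$ on the number of requests is known, there is a deterministic algorithm with ratio $O(k^3\gamma\log^2m)\cdot2^{\sqrt{\log\gamma\log m}}$. If $m$ is unknown, the same holds with $2\sqrt{\log\gamma\log m}$ in the exponent.
\end{enumerate}
\end{theorem}

Together with the lower bounds, these theorems give the characterization.

\begin{corollary}\label{cor:char}
Fix $k$ and a class $\mathcal C$ of cost functions. Let $\Gamma(n)$ be the supremum of $\gamma(d)$ over the members with at most $n$ points. The following hold for deterministic and for randomized algorithms.
\begin{enumerate}
\item[(i)] $\mathcal C$ admits a ratio bounded by a function of $n$ if and only if $\Gamma(n)$ is finite for all $n$. It admits a ratio polynomial in $n$ if and only if $\Gamma(n)=n^{O(1)}$.
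\item[(ii)] Suppose that $\mathcal C$ is closed under restriction to subsets of points and that $m$ is known. Then $\mathcal C$ admits the ratio $m^{o(1)}$ if and only if $\Gamma(n)=n^{o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:gamma} gives necessity in both parts, since its inputs have $O_k(n)$ requests. Sufficiency follows from Theorem~\ref{thm:n}, and from Theorem~\ref{thm:m} with $\gamma=\Gamma(m)$.
\end{proof}

\begin{corollary}
Let $k=15!$ and fix $\gamma\ge1$. Over all cost functions with shortcut constant at most $\gamma$, the worst-case deterministic ratio on $m$ requests is $O(\log m)$ if $\gamma=1$ and $2^{\Theta(\sqrt{\log m})}$ if $\gamma>1$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:m} with Theorem~\ref{thm:hard} for $\varepsilon=(\gamma-1)/8$.
\end{proof}

From now on, $x_t$ denotes the multiset of requests that have arrived by time $t$.

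\subsection{An Algorithm on a Chain of Subgroups}

Let $G\le\Z_k^V$ consist of the vectors with coordinate sum zero. Scan all groups $g$ in order of nondecreasing cost, and keep those that enlarge the subgroup generated so far. This gives $g_1,\dots,g_h$ with costs $c_1\le\dots\le c_h$, where $h\le n\log k$. Let $G_i$ be generated by $g_1,\dots,g_i$, so that $G_0=\{0\}$ and $G_h=G$.

\begin{algo}\label{alg:timer}
Each level $i$ with $c_i>0$ has an \emph{anchor}, which is a coset of $G_{i-1}$ in $G$. Initially it is $G_{i-1}$ itself. Every other coset of $G_{i-1}$ in $G$ has a timer, initially $0$.
\begin{itemize}
\item The timer of a coset runs while $x_t \bmod k$ lies in it. When the timer reaches $c_i$, level $i$ \emph{switches}: this coset becomes the anchor, and all timers of the level are reset.
\item A moment is \emph{calm} if $x_t\bmod k$ lies in $G$ and in every anchor. At a calm moment, match all open requests by a cheapest partition.
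\item At all other moments, match $k$ open requests whenever they share a location.
\end{itemize}
\end{algo}

\subsection{A Backlog That May Be Revised}\label{sec:backlog}

For Theorem~\ref{thm:m}, we first let the algorithm revise its decisions. A \emph{backlog} is a right-continuous step function $t\mapsto q_t$ with finitely many jumps. Here $q_t$ is a set of requests that have arrived by time $t$, the size of $y_t=x_t-q_t$ is divisible by $k$, and $q_t$ is eventually empty. A request may leave the backlog and return later. We measure a backlog by
\[
\tau=\int|q_t|\,dt\qquad\text{and}\qquad\mu=\sum_tN(y_t-y_{t^-}).
\]

\begin{lemma}\label{lem:backlog}
For every cost function, a backlog with $\tau=O(k\log m)\cdot\OPT$ and $\mu=O(k^2\log m)\cdot\OPT$ can be computed online and deterministically, without knowing $m$.
\end{lemma}

To construct it, we cut the past into intervals of geometrically growing length and solve each one offline. Let $s\le t$ and $r>0$. A \emph{solution} for $(s,t]$ forms disjoint groups from the requests that arrive in this interval, and pays a penalty $r$ for each request left over. Let $F_r(s,t)=F_r(t,s)$ be the least possible sum of group costs and penalties. Ties between solutions are broken by a fixed order that does not depend on $r$.

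\begin{algo}\label{alg:backlog}
For each level $j\in\Z$, let $r=2^j$ and
\[
\beta_j(c)=\frac1r\int_{c-13r}^{c+7r}F_r(s,c)\,ds .
\]
\begin{itemize}
\item For each $i\in\Z$, choose a \emph{cut} $c_{j,i}\in[2ir,(2i+1)r]$ at which $\beta_j$ is at most its average over this window. The choice can be made at time $(2i+8)r$.
\item For $t\in[(2i+8)r,(2i+10)r)$, set $\pi_j(t)=c_{j,i}$.
\item At time $t$, level $j$ holds the optimal solution for $(\pi_j(t),\pi_{j-1}(t)]$ with penalty $2^j$.
\end{itemize}
The requests that arrive exactly at time $t$ receive the solution that is optimal for them under all sufficiently small penalties. The set $q_t$ consists of the requests left over by all these solutions.
\end{algo}

\subsection{From a Backlog to a Matching}

We number the \emph{events}, that is, the arrival times and the jumps of the backlog, by $1,2,\dots$. In this subsection $s$ and $t$ denote event numbers, and $q_0=\emptyset$. The \emph{segment} $(s,t]$ consists of the events $s+1,\dots,t$, and $a(s,t)$ is the number of requests arriving in it.

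To \emph{settle} the segment $(s,t]$, let $p$ be the open requests that arrived in it, and compute a cheapest partition of
\[
p+q_s+(k-1)q_t .
\]
The elements of $q_s+(k-1)q_t$ are only placeholders. Match all groups of the partition that contain no placeholder.

For $\gamma=1$, the algorithm settles $(0,t]$ at every event $t$. For $\gamma>1$, each settlement can lose a factor $\gamma$, so each event should take part in only a few of them. Fix thresholds $1=\theta_0<\theta_1<\cdots$ that tend to infinity. If $q_t\ne\emptyset$, let
\[
\rank(s,t)=\big|\{i\ge1:\ \theta_i\le a(s,t)/|q_t|\}\big| .
\]

\begin{algo}\label{alg:stack}
Maintain boundaries $s_0<\dots<s_u$, initially only $s_0=0$. For $1\le i\le u$, the segment $(s_{i-1},s_i]$ is \emph{sealed} and has the label $\rho_i=\rank(s_{i-1},s_i)$. The \emph{tail} $(s_u,t]$ has the label $\rho_{u+1}=0$. At event $t$:
\begin{itemize}
\item If $q_t=\emptyset$, settle $(s_0,t]$ and restart with the single boundary $t$.
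\item Otherwise, find the least $i\le u+1$ with $\rank(s_{i-1},t)>\rho_i$. If it exists, settle $(s_{i-1},t]$ and replace the boundaries by $s_0,\dots,s_{i-1},t$.
\end{itemize}
\end{algo}

\section{Discussion}

The shortcut constant determines whether $k$-MPMD has a competitive algorithm, and the shortcut inequality guarantees a logarithmic ratio for fixed $k$ without any reference to pairwise distances. Several quantitative questions remain open.

Theorem~\ref{thm:hard} concerns deterministic algorithms only. Its duplicates can be found by sampling, and we do not know whether randomization gives a polylogarithmic ratio for all constant $k$ and $\gamma$. We also do not know the least $k$ for which the jump at $\gamma=1$ occurs. In terms of $n$, the worst-case deterministic ratio for $k=15!$ and fixed $\gamma>1$ lies between $2^{\Omega(\sqrt{\log n})}$ and $O(n^2)$. Finally, our characterization relies on constant groups being free, so it does not cover bipartite matching or teams with prescribed roles.

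\appendix

\section{Impossibility Proofs}\label{app:imp}

\begin{proof}[Proof of Lemma~\ref{lem:smallgamma}]
Subadditivity gives $D(b+ka)\ge\|b+ka\|=\|b\|$. By Observation~\ref{obs:pack}, it is therefore enough to prove the following. If $\chi(b)$ is the sum of a list of price $W$, then $b$ splits into \emph{pieces} of size at most $14$ whose norms add up to at most $(1+8\varepsilon)W$.

If the list contains an element $-\chi(p)$ of the third kind, we drop it and add $p$ to $b$. After splitting, we delete $p$ from its piece, which raises the norm of the piece by at most the price that was dropped. So we may assume that
\[
\chi(b)=\sum_{e\in T}\partial e+\sum_{(e,i)\in U}\lambda_{e,i}\delta_{e,i},\qquad W=\ell(T)+w(U),
\]
where $T$ and $U$ are sets, $\lambda_{e,i}\not\equiv0\pmod4$, and $\ell(T)$ and $w(U)$ are their total prices.

We will give each part of $b$ a \emph{nominal charge}, and pay for a list that represents the difference from its true charge. Any part of size at most $6$ with nominal charge $[v]$ counts as a token at $v$.

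\medskip\noindent\emph{Step 1: forming tokens and keys.}
All $\alpha$-coordinates of $\chi(b)$ vanish, so the multiplicities of $u_{v,i}$ and $u'_{v,i}$ have the same parity. These points split into tokens and into pairs of equal points. The pairs are pieces of charge $0$.

For each $(e,i)$, form as many keys as possible from $z_{e,i}$ and $z'_{e,i}$. Then remove quadruples of equal points, which are pieces of charge $0$. Something remains exactly if $(e,i)\in U$, and it consists of at most three equal points. The nominal charge of this remainder is its multiple of $\kappa_{K(e),i}$. We pay at most $w_j+\ell_j$ for the omitted multiples of $\delta_{e,i}$ and $\partial e$, where $j$ is the level of $e$.

A remainder of size $2$ is a token at $v_{K(e)}$. For each $(K,i)$, the number of remainders of odd size is even, because the $\kappa_{K,i}$-coordinate of $\chi(b)$ vanishes. We pair them up. Each pair is a token at $v_K$ or a piece of nominal charge $0$.

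The nominal charges now add up to $\sum_{e\in T'}\partial e$, where $T'$ differs from $T$ only in edges that occur in $U$. Since $\ell_j\le\min\{1,\varepsilon\}\,w_j$, we have
\begin{equation}\label{eq:step1}
\ell(T')\le W\qquad\text{and}\qquad(\text{payments so far})+\ell(T')\le(1+2\varepsilon)W .
\end{equation}

\medskip\noindent\emph{Step 2: forming runs.}
Two tokens at the same vertex, or two keys for the same edge, form a piece of nominal charge $0$. We remove such pieces as long as possible. If a remaining key belongs to an edge of $T'$, it becomes a piece of its own. The toll of the edge pays for it, and we delete the edge from $T'$.

Let $P$ be what is left of $T'$, and let $Y$ be the set of edges that still have a key. These sets are disjoint. Put $X=P\cup Y$. The nominal charges of the tokens add up to $\sum_{e\in X}\partial e$. So the tokens sit exactly at the ends of the maximal subpaths of $X$, except at the two ends of the whole path. We call these subpaths \emph{runs}.

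The tokens and keys of a run together have nominal charge $\sum\partial e$, summed over the edges of the run that lie in $P$. These tolls are accounted for in~\eqref{eq:step1}. A run with at most one key is thus a piece of size at most $6+6+2=14$. We reach this situation by two operations.
\begin{itemize}
\item \emph{Removing} the key of an edge $e$ makes the key a piece of its own and lets its run pay the toll of $e$. This adds $2\ell(e)$.
\item \emph{Cutting} a $j$-block $K\subseteq X$ uses two keys of the same color $i$ on own edges $e$ and $f$ of $K$. We regroup them as $z_{e,i}+z_{f,i}$ and $z'_{e,i}+z'_{f,i}$, and treat both as tokens at $v_K$. The run splits at $v_K$, each side receives one token, and the tolls of $e$ and $f$ are now paid. This adds at most $4w_j+4\ell_j\le8w_j$.
\end{itemize}

\medskip\noindent\emph{Step 3: separating the keys.}
In this step, $P$ and $Y$ are the sets from Step 2, before any operation. A block is \emph{rich} if more than $M$ of its own edges lie in $Y$. It is \emph{bare} if neither it nor any block inside it is rich. In a bare $j$-block $K$, the fraction of edges of each level that lie in $Y$ is at most $M/(B-1)\le\min\{1,\varepsilon\}/8$. If also $K\subseteq X$, it follows that
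\begin{equation}\label{eq:bare}
\ell(Y\cap K)\le\tfrac{\varepsilon}{8}L_j\qquad\text{and}\qquad\ell(P\cap K)\ge\tfrac78L_j .
\end{equation}

First we cut every inclusion-minimal rich block $K\subseteq X$. The pigeonhole principle provides two keys of the same color. If $K$ has level $j$, then its $B$ blocks of level $j-1$ are bare. By~\eqref{eq:bare} and the choice of $B$,
\[
\varepsilon\,\ell(P\cap K)\ge\tfrac78\varepsilon BL_{j-1}\ge8w_j .
\]
The blocks that we cut are disjoint, so the cuts add at most $\varepsilon\ell(P)$.

Next, consider each block $K$ that is maximal among the bare blocks contained in $X$, and let $j$ be its level. We remove all keys in $K$. We also remove the keys, if still present, on the at most two edges of level $j+1$ adjacent to $K$. By~\eqref{eq:bare}, this adds at most $2(\varepsilon/8+2\varepsilon)L_j\le5\varepsilon\,\ell(P\cap K)$. These blocks are disjoint too, so the removals add at most $5\varepsilon\ell(P)$.

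Suppose that two keys remain in one run. Let them belong to the edges $e$ and $f$, where $e$ has level $j\ge1$ and $f$ has level at least $j$. The $(j-1)$-block $K$ next to $e$ on the side of $f$ lies between the two edges, so $K\subseteq X$. If $K$ is not bare, it contains a block that was cut, and this separates $e$ from $f$. If $K$ is bare, then either it is maximal and $e$ is adjacent to it, or a larger bare block inside $X$ contains both $K$ and $e$. In both cases the key of $e$ was removed. This is a contradiction.

So every run has at most one key. By~\eqref{eq:step1}, the total is at most $(1+2\varepsilon)W+6\varepsilon W$.
\end{proof}

\section{Competitiveness Analysis}\label{app:comp}

\subsection{Proof of Theorem~\ref{thm:n}}

We analyze Algorithm~\ref{alg:timer}, reading all multisets modulo $k$. By the choice of the chain, $N(z)\le khc_i$ for every $z\in G_i$, and every group outside $G_{i-1}$ costs at least $c_i$. Let $o_t$ be the sum of the groups that $\OPT$ has formed by time $t$. Whenever $x_t\ne o_t$, the offline solution has an open request.

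Fix a level $i$ with $c_i>0$. Its $\sigma_i$ switches divide time into \emph{stages}. We claim that $\OPT$ pays at least $c_i$ during any two consecutive completed stages. This is clear if it forms a group outside $G_{i-1}$. Otherwise $o_t$ stays in one coset of $G_{i-1}$. The two switches that end the stages choose different anchors, so one of them chooses a different coset. The timer of that coset ran for time $c_i$, and $x_t\neq o_t$ while it ran. The same argument applies to the first stage alone, because $o_t$ starts in the initial anchor. Hence $\sigma_ic_i\le2\,\OPT$.

\emph{Time cost.} The coset $o_t+G_{i-1}$ changes at most $\OPT/c_i$ times. Split time at these changes and at the switches of level $i$. In each part, $x_t=o_t$ lies outside the anchor for time at most $c_i$, since one fixed timer runs at all such moments. Before the first change or switch, this does not happen at all. The total time is therefore at most $3\,\OPT$ for each level. It follows that the moments that are not calm have total length at most $(3h+1)\OPT$. At those moments, fewer than $kn$ requests are open.

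\emph{Space cost.} Suppose that the algorithm matches all open requests at time $t$. Let $t'$ be the previous time at which it did so at a calm moment, or a time before the first arrival. The open requests are congruent to $x_t-x_{t'}$. Let $i$ be the highest level that switched in between. Either $i=h$, or the anchor of level $i+1$ contains both $x_t$ and $x_{t'}$. In both cases $x_t-x_{t'}\in G_i$, and by Observation~\ref{obs:N} the matching costs at most $\gamma(d)khc_i$. We charge this to the switch. If no level switched, the same argument puts $x_t-x_{t'}$ in the subgroup generated by the groups of cost $0$, and the matching is free.

The space cost is thus at most $\gamma(d)kh\sum_i\sigma_ic_i\le2\gamma(d)kh^2\,\OPT$. Since $h\le n\log k$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:backlog}}

We analyze Algorithm~\ref{alg:backlog}, writing $r=2^j$. The function $F_r$ is subadditive under concatenation of intervals, and $F_r\le2F_{r/2}$.

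Let $S(s,t)$ be the space cost that $\OPT$ pays during $(s,t]$, and let $\nu(t)$ be the number of its open requests after it acts at time $t$. Keep the groups that $\OPT$ forms during $(s,t]$ entirely from requests arriving in $(s,t]$. Every other request of this interval is open at time $t$, or shares a group with a request that was open at time $s$. Hence
\begin{equation}\label{eq:F}
F_r(s,t)\le S(s,t)+kr\big(\nu(s)+\nu(t)\big).
\end{equation}

\paragraph{The cuts.} By the choice of the cuts,
\[
\sum_i\beta_j(c_{j,i})\le\frac1{r^2}\iint_{-13r\le s-c\le7r}F_r(s,c)\,ds\,dc .
\]
In this region, a fixed moment lies between $s$ and $c$ on a set of area $(13^2+7^2)r^2/2=109r^2$. By~\eqref{eq:F}, the right-hand side is at most $109$ times the space cost of $\OPT$ plus $40k$ times its time cost. Leaving every request over gives the second bound $109mr$. Therefore
\begin{equation}\label{eq:Q}
\sum_i\beta_j(c_{j,i})\le Q_j:=109\min\{k\cdot\OPT,\ m2^j\}.
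\end{equation}

\paragraph{One level.} We have $7r\le t-\pi_j(t)<10r$. So the interval $(\pi_j(t),\pi_{j-1}(t)]$ has length between $2r$ and $6.5r$, and these intervals partition $(-\infty,t)$ as $j$ ranges over $\Z$. For each $s$ in the interval,
\[
F_r(\pi_j,\pi_{j-1})\le F_r(\pi_j,s)+2F_{r/2}(s,\pi_{j-1}).
\]
The interval lies in the ranges of integration of both $\beta_j(\pi_j)$ and $\beta_{j-1}(\pi_{j-1})$. Averaging over $s$ gives
\[
F_r(\pi_j,\pi_{j-1})\le\tfrac12\big(\beta_j(\pi_j)+\beta_{j-1}(\pi_{j-1})\big).
\]
The solution of level $j$ is constant on each time slot $[ar,(a+1)r)$ with $a\in\Z$. A cut of level $j$ is used in two such slots, and a cut of level $j-1$ in one. By~\eqref{eq:Q}, the values of the solutions of level $j$, summed over all slots, are at most $2Q_j$. A request that is left over during a slot contributes $r$ to $\tau$, which is exactly its penalty.

\paragraph{New arrivals.} Shortly after an arrival time, the new requests lie alone in an interval of a very low level. Under all sufficiently small penalties, their optimal solutions are those that use only free groups and, subject to this, leave the fewest requests over. By the tie-breaking rule, they keep their initial solution for a positive amount of time. After that they only meet levels bounded from below. So $q_t$ is right-continuous and has finitely many jumps in every bounded interval.

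\paragraph{All levels.} If $\OPT=0$, all solutions have value $0$, and $\tau=\mu=0$. Otherwise, let $j^*$ be the least integer with $2^{j^*}>218k\cdot\OPT$. For $j\ge j^*$ we have $2Q_j<2^j$, so no solution of level $j$ leaves a request over. In particular, $q_t$ is eventually empty, and $\tau\le\sum_{j\le j^*}2Q_j$.

Apart from the free groups of new arrivals, $y_t$ consists of the groups held by the levels $j\le j^*$ and of all requests that arrived up to time $\pi_{j^*}(t)$. A group $g$ in the solution of a slot enters this sum once and leaves it once. It contributes at most $N(g)+N(-g)\le k\,d(g)$ to $\mu$.

Consecutive cuts $c<c'$ of level $j^*$ are between $2^{j^*}$ and $3\cdot2^{j^*}$ apart. Averaging as above gives
\[
F_{2^{j^*}}(c,c')\le\beta_{j^*}(c)+\beta_{j^*}(c')<2^{j^*}.
\]
So the requests between the two cuts can be partitioned completely at this cost. The advances of $\pi_{j^*}$ thus contribute at most $2Q_{j^*}$, and
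\[
\mu\le2Q_{j^*}+k\sum_{j\le j^*}2Q_j .
\]
The levels with $m2^j\le k\cdot\OPT$ contribute a geometric series, and there are $O(\log m)$ other levels up to $j^*$. Hence $\sum_{j\le j^*}Q_j=O(k\log m)\cdot\OPT$. \qed

\subsection{Proof of Theorem~\ref{thm:m}}

The algorithms evaluate $d$ only at requested points. We may therefore take $V$ to be the set of these points, so that $D\le\gamma N$.

Consider a segment $(s,t]$ such that every group matched so far takes either all or none of its requests from the segment. All segments used by our algorithms have this property. Let $p$ be its open requests. Then $p+q_s-q_t$ equals $y_t-y_s$ minus the groups matched from the segment. In particular, the multiset used in a settlement has size divisible by $k$. We call $N(p+q_s-q_t)$ the \emph{debt} of the segment.

\begin{lemma}\label{lem:settle}
When $(s,t]$ is settled, the cost of the new groups plus the new debt is at most $\gamma$ times the old debt. Afterwards, at most $(k-1)\big(|q_s|+(k-1)|q_t|\big)$ requests of the segment are open.
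\end{lemma}
\begin{proof}
The partitioned multiset is congruent to $p+q_s-q_t$, so the partition costs at most $\gamma$ times the old debt. The groups with placeholders sum to the new value of $p+q_s-q_t$ modulo $k$. Their cost therefore bounds the new debt. Each of them contains at most $k-1$ real requests.
\end{proof}

\paragraph{Part (a).} At event $t$, the debt of $(0,t]$ exceeds the previous debt by at most $N(y_t-y_{t-1})$. Since $\gamma=1$, the settlement lowers the debt by at least the cost of the new groups. The space cost is thus at most $\mu$. By Lemma~\ref{lem:settle}, the time cost is at most $k^2\tau$. Lemma~\ref{lem:backlog} gives the ratio $O(k^3\log m)$.

\paragraph{Part (b).} Let $R$ be the number of indices $i\ge1$ with $\theta_i\le m$, and let $\Lambda=\max_{0\le i\le R}\theta_{i+1}/\theta_i$. Every rank is at most $R$, and $q_{s_0}=\emptyset$ holds at all times. After each event $t$ with $q_t\neq\emptyset$, Algorithm~\ref{alg:stack} satisfies
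\begin{equation}\label{eq:inv}
\rho_1\ge\dots\ge\rho_u\ge1\qquad\text{and}\qquad\rank(s_{i-1},t)\le\rho_i\quad\text{for }1\le i\le u+1 .
\end{equation}
The second statement holds because the algorithm picks the least violating index. For the first, a new label at a position $i\ge2$ satisfies $\rank(s_{i-1},t)\le\rank(s_{i-2},t)\le\rho_{i-1}$.

\begin{lemma}\label{lem:space}
The space cost of Algorithm~\ref{alg:stack} is at most $\gamma^{R+1}\mu$.
\end{lemma}
\begin{proof}
For a segment $I$, let $C(I)$ be its debt plus the cost of all groups matched from it. Let $\mu(I)$ be the part of $\mu$ that comes from its events. Nothing has been matched from the tail, so the tail satisfies $C(I)\le\mu(I)$.

By subadditivity of $N$ and Lemma~\ref{lem:settle}, merging segments and settling their union gives a value of $C$ that is at most $\gamma$ times the sum of the old values. By~\eqref{eq:inv}, a new label exceeds the labels of all merged segments. Induction shows that a sealed segment with label $\rho$ has $C(I)\le\gamma^\rho\mu(I)$. The settlement at a restart loses one more factor $\gamma$.
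\end{proof}

\begin{lemma}\label{lem:time}
The time cost of Algorithm~\ref{alg:stack} is $O(k^2\Lambda\log m)\cdot\tau$.
\end{lemma}
\begin{proof}
If $q_t=\emptyset$, the settlement has no placeholders and leaves no request open. Otherwise, \eqref{eq:inv} shows that the tail has fewer than $\theta_1|q_t|\le\Lambda|q_t|$ requests. By Lemma~\ref{lem:settle}, the sealed segments have at most $k^2\sum_{i=1}^u|q_{s_i}|$ open requests.

Let $n_i=a(s_{i-1},s_i)\ge1$. The definition of $\rho_i$ and~\eqref{eq:inv} give
\[
|q_{s_i}|\le\frac{n_i}{\theta_{\rho_i}}\qquad\text{and}\qquad n_i+\dots+n_u\le a(s_{i-1},t)<\theta_{\rho_i+1}|q_t|\le\Lambda\theta_{\rho_i}|q_t| .
\]
Consequently,
\[
\sum_{i=1}^u|q_{s_i}|\le\Lambda|q_t|\sum_{i=1}^u\frac{n_i}{n_i+\dots+n_u}\le\Lambda|q_t|(1+\ln m).
\]
Integrating over time proves the lemma.
\end{proof}

By Lemmas~\ref{lem:backlog}, \ref{lem:space} and~\ref{lem:time}, the competitive ratio is
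\[
O\big(k^2\gamma^{R+1}\log m+k^3\Lambda\log^2m\big).
\]
Put $E=2^{\sqrt{\log\gamma\log m}}$. If $m$ is known, take $\theta_i=E^i$. Then $\Lambda=E$ and $\gamma^R\le E$. If $m$ is unknown, take $\theta_i=\gamma^{i^2}$. Then $\gamma^R\le E$ and $\Lambda=\gamma^{2R+1}\le\gamma E^2$. This proves part (b). \qed

\end{document}
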